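# One Secret Bit Costs as Much as the Whole Metric: The Optimal Error of $d_{\mathcal X}$-Private Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d_{\mathcal X}$-private mechanism respects a separate privacy budget for each of the $\binom N2$ pairs in a data universe of size $N$. We ask how many of these budgets are responsible for the error of answering linear queries, and show that a *matching* suffices. For every workload and every metric generated by budgets of size at most 1, there is a set of disjoint pairs such that dropping all other privacy constraints lowers the optimal mean squared error by at most a universal constant factor. A mechanism that protects only these pairs may publish everything about a record except one bit. We also show that every weighted policy graph is, up to a constant, as hard as one of its own spanning forests. Consequently, mean squared error bounds for differential privacy transfer to $d_{\mathcal X}$-privacy on a universe of the same size, with constant loss.

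## 1 Introduction

Differential privacy gives every pair of possible records the same protection. In $d_{\mathcal X}$-privacy [6], replacing a record $u$ by $v$ may change output probabilities by a factor $\exp(d_{\mathcal X}(u,v))$, where the metric $d_{\mathcal X}$ is chosen by the curator. Kamalaruban, Perrier, Asghar and Kaafar [14] study linear queries under this notion. Their meta procedure solves a pre-processing problem with one constraint per pair, and then runs a standard mechanism. They analyse four mechanisms in this way, and note that each further one needs its own analysis.

This suggests a question about the constraints themselves: *how many of the pairwise budgets does the curator actually pay for?* The usual way to discard constraints is to keep a spanner, whose constraints imply the others up to a stretch factor [4, 9]. With $O(N)$ edges, the worst-case stretch is $\Theta(\log N)$. A spanning tree of a cycle has stretch $N-1$, and a matching does not even connect the universe.

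We show that stretch is irrelevant to the optimal error. Our contributions are the following.

- **A matching suffices (Theorem 1).** If the metric is generated by budgets at most 1, then for every workload some set of disjoint pairs is as costly to protect as the whole metric, up to a universal constant. This covers weighted Hamming metrics, Blowfish policies without constraints [11], and ordinary differential privacy.
- **A forest inside the policy suffices (Theorem 2).** For a weighted policy graph, the hard constraints can instead be taken to form a forest of that graph. Spanners give this with a loss of $O(\log^2N)$. We lose a constant.
- **Error bounds transfer (Corollary 1).** Every $d_{\mathcal X}$-private problem on $N$ elements is, up to a constant, no harder than a differentially private problem on at most $N-1$ elements whose sensitivity is at most the Lipschitz constant of the workload.

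These results compare optimal errors. They do not say that a mechanism protecting the matching also protects the other pairs.

## 2 Background and Privacy Policies

### 2.1 Notation

The universe is $[N]$, and a database is a histogram $x\in\mathbb N^N$. The histogram of a single record $u$ is $\mathbf 1_u$. A workload is a matrix $Q\in\mathbb R^{k\times N}$ with columns $q_u$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{aco}(A)$ for the convex hull of $A\cup(-A)\cup\{0\}$, and $\Pi_F$ for orthogonal projection onto $F$. Mutual information $I$ is in nats. The letter $C$ denotes universal constants.

### 2.2 Policies and Error

**Definition 1.** A *policy* is a simple graph $G$ on $[N]$ with edge budgets $d_e>0$. A mechanism $\mathcal M$ is *$G$-private* if, for every edge $e=\{u,v\}$ (in either order), every $x$ and every measurable $S$,
$$\mathbb P[\mathcal M(x+\mathbf 1_u)\in S]\le \exp(d_e)\,\mathbb P[\mathcal M(x+\mathbf 1_v)\in S].$$
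The optimal error is
$$\mathrm{OPT}(G,Q)=\inf_{\mathcal M\ G\text{-private}}\ \sup_{x\in\mathbb N^N}\mathbb E|\mathcal M(x)-Qx|^2 .$$

This is the $\ell_2^2$-error of [14], minimized over all mechanisms, including biased and data-dependent ones. The complete graph weighted by $d_{\mathcal X}$ gives $d_{\mathcal X}$-privacy. We say that $G$ *generates* its shortest-path metric $d_{\mathcal X}$. Moving a record along a path shows that $G$-privacy and $d_{\mathcal X}$-privacy then coincide.

### 2.3 The Polytope of Admissible Queries

For $e=\{u,v\}$ put $a_e=(q_u-q_v)/d_e$; the sign will not matter. For a finite family $A$ of vectors, let
$$P(A)=\{y:|\langle a,y\rangle|\le1\ \ \forall a\in A\},\qquad \lambda(A)=\inf_g\frac{\int|\nabla g|^2}{\int g^2},$$
where $g\in H^1(\mathbb R^k)$ is nonzero and vanishes outside $P(A)$. Thus $\lambda(A)$ is the first Dirichlet eigenvalue of $P(A)$.

We write $\lambda(G)$ for the value on $(a_e)_{e\in G}$. Its polytope consists of those $y$ for which the query $Q^\top y$ meets the pre-processing constraints of [14].

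**Fact 1.**

(a) If $A'\subseteq c\operatorname{aco}(A)$, then $\lambda(A')\le c^2\lambda(A)$. Also $\lambda(cA)=c^2\lambda(A)$.

(b) $\lambda(A\cup A')\le\lambda(A)+\lambda(A')$ ([17]; see also [12]).

(c) The first Dirichlet eigenvalue is convex under Minkowski combinations of convex bodies, and the first eigenfunction of a convex body is log-concave [5].

The inequalities extend to unbounded $P(A)$ by intersecting with large balls. The next proposition lets us work with $\lambda$ in place of the error. It is proved in Appendix A.1.

**Proposition 1.** For every policy, $\mathrm{OPT}(G,Q)\le4\lambda(G)$, and additive noise suffices for this bound. If all $d_e\le2$, then $\mathrm{OPT}(G,Q)\ge\lambda(G)/1600$.

### 2.4 Energy

Suppose that a random vector $\xi$ has conditional density $f_W$ given $W$. Its *score* is $s=\nabla\log f_W(\xi)$, its *Fisher matrix given $W$* is $\mathbb E[ss^\top]$, and its *energy* is
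$$\mathcal E(\xi\mid W)=\tfrac14\mathbb E|s|^2=\mathbb E\int|\nabla\sqrt{f_W}|^2 .$$

**Fact 2.**

(a) If $\xi\in P(A_W)$ almost surely, then $\mathbb E\lambda(A_W)\le\mathcal E(\xi\mid W)$.

(b) Forgetting part of $W$ does not increase the Fisher matrix. The Fisher matrix of $\Pi_F\xi$ is at most the $F$-block of that of $\xi$.

(c) If $Y$ takes finitely many values, then
$$\mathcal E(\xi\mid W,Y)=\mathcal E(\xi\mid W)+\mathbb E\sum_y\Big|\nabla_\xi\sqrt{\mathbb P[Y=y\mid\xi,W]}\Big|^2 .$$

Part (a) is the definition of $\lambda$. Part (b) holds because the new score is a conditional expectation of the old one. Part (c) is the IMS localization formula [18], and follows by expanding the square.

## 3 Sparse Policies with the Same Error

**Example 1.** For a single query, $P$ is an interval determined by one pair, which maximizes $|q_u-q_v|/d_{\mathcal X}(u,v)$. So one budget matters.

At the other extreme, take $Q=I$ and the uniform metric with budget $\epsilon\le1$. A maximum matching gives orthogonal vectors, so the error is $\Omega(N/\epsilon^2)$ by Proposition 1. Any $m$ pairs can be protected with error $O(m/\epsilon^2)$, by adding Laplace noise to the counts they touch. So $\Omega(N)$ budgets can matter, and the number of pairs in our main theorem has the right order.

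**Theorem 1.** Let $d_{\mathcal X}$ be generated by a policy with all budgets at most 1. For every workload $Q$ there is a matching $M$ on $[N]$, with budgets given by $d_{\mathcal X}$, such that
$$\mathrm{OPT}(M,Q)\le\mathrm{OPT}(d_{\mathcal X},Q)\le C\cdot\mathrm{OPT}(M,Q).$$

We apply the following procedure twice, first to reach a forest and then a matching.

1. Weight the constraints so that any set of constant weight is as hard as all of them.
2. Sample a sparse pool of constraints, and a random point $\xi$ of low energy that satisfies the pool.
3. Show that $\xi$ says little about which constraints were sampled. Use this to certify many other constraints at little extra energy.

Proofs are given in Appendix A.

### 3.1 Weighting the Constraints

**Lemma 1.** For every finite family $A=(a_e)_{e\in E}$ there is a probability vector $w$ on $E$ such that $\lambda((a_e)_{e\in S})\ge\frac14w(S)\lambda(A)$ for all $S\subseteq E$.

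### 3.2 Certifying Constraints That Were Not Sampled

Let $B$ be a random variable with finitely many values. It determines a family $A_B$, the *pool*. Assume that $\lambda(A_B)<\Lambda$ always.

**Lemma 2.** There is a random vector $\xi\in P(A_B)$, with smooth compactly supported densities given $B$, such that $\mathcal E(\xi\mid B)\le4\Lambda$ and $I(B;\Pi_F\xi)\le\dim F$ for every subspace $F$.

Fix this $\xi$.

**Definition 2.** A *test* for a vector $b$ is a function $\psi(\xi,B)\in[0,1]$ that equals 1 whenever $|\langle b,\xi\rangle|>1$. It is defined and locally Lipschitz in $\xi$ wherever the conditional density is positive. Its *size* is $\delta=\mathbb E\psi^2$ and its *cost* is $c=\mathbb E|\nabla_\xi\psi|^2$.

If $\xi$ violates a constraint, an observer of $\xi$ knows that the constraint is not in the pool. Posterior probabilities therefore give tests.

**Lemma 3.** Let $Y_1,\dots,Y_m$ be independent functions of $B$, where $Y_i\in E_i\cup\{\bot\}$ and the sets $E_i$ are disjoint. For $e\in E_i$, let $p_e=\mathbb P[Y_i=e]>0$, let $b_e$ be a vector, and let $D_e$ be an event determined by $Y_{<i}$. Suppose that $b_e\in\operatorname{aco}(A_B)$ whenever $Y_i=e$ and $D_e$ fails.

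Then there are tests for the $b_e$ such that $\sum_ep_ec_e\le4\Lambda$ and, for all $\sigma_1\ge\dots\ge\sigma_m\ge0$,
$$\sum_i\sigma_i\sum_{e\in E_i}p_e\big(\delta_e-\mathbb P[D_e]\big)\le\int_0^\infty\dim\operatorname{span}\{b_e:e\in E_i,\ \sigma_i\ge s\}\,ds .$$

Running all these tests can be far too costly. We take $r$ independent copies and reveal only whether a test fires in all of them.

**Lemma 4.** Given tests for $(b_e)_{e\in\mathcal T}$ and an integer $r\ge1$, there is a random set $S\subseteq\mathcal T$ with $\mathbb P[e\notin S]\le(r+3)\delta_e$ and
$$\mathbb E\lambda((b_e)_{e\in S})\le36r\Lambda+23r^2\sum_{e\in\mathcal T}c_e\delta_e^{\,r-1}.$$

### 3.3 From a Policy to a Forest

Lemma 3 gives small tests only when the pool is larger than the dimension it spans. A forest has no such surplus. We create one by rerouting edges to a few vertices of high priority.

Given priorities $\kappa_u$, and an endpoint $u$ of an edge $e$, let $\kappa(u,e)$ be the largest priority among $u$ and its neighbours along edges of budget at most $d_e$.

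**Lemma 5.** There is a random forest $H\subseteq G$ with the following property. For each edge $e$, with probability at least $1/2$, each endpoint $u$ of $e$ is within $H$-distance $176d_e$ of a vertex of priority at least $\kappa(u,e)$.

**Theorem 2.** For every policy $G$ and workload $Q$ there is a forest $T\subseteq G$ with $\lambda(G)\le C\lambda(T)$. If all $d_e\le2$, then $\mathrm{OPT}(T,Q)\le\mathrm{OPT}(G,Q)\le C\cdot\mathrm{OPT}(T,Q)$.

### 3.4 From a Forest to a Matching

A star has no two disjoint edges, so we must now allow pairs of leaves.

**Theorem 3.** Let any policy $G$ generate $d_{\mathcal X}$. For every $Q$ there is a matching $M$, with budgets given by $d_{\mathcal X}$, such that $\lambda(G)\le C\lambda(M)$. The two points of each pair of $M$ are at most two edges apart in $G$.

Theorem 1 follows. The budgets of $M$ are at most 2, so Proposition 1 gives
$$\mathrm{OPT}(d_{\mathcal X},Q)\le4\lambda(G)\le4C\lambda(M)\le6400\,C\cdot\mathrm{OPT}(M,Q).$$
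The other inequality holds because dropping constraints cannot increase the error.

### 3.5 Transfer from Differential Privacy

Let $\mathrm{DP}(W)$ be the optimal error of a workload $W$ under 1-differential privacy, where neighbours differ by adding or removing a record. For a forest $T$, let $Q_T$ have columns $(a_e)_{e\in T}$.

**Corollary 1.** For every policy and workload,
$$\mathrm{OPT}(G,Q)\le C\max_{T\subseteq G\text{ a forest}}\mathrm{DP}(Q_T).$$
If all $d_e\le2$, the reverse inequality also holds up to a constant.

To see this, note that $\lambda(T)/1600\le\mathrm{DP}(Q_T)\le4\lambda(T)$. This is Proposition 1 for a star with unit budgets whose centre has a zero column. Now apply Theorem 2.

If $\|q_u-q_v\|\le c\,d_{\mathcal X}(u,v)$ in some norm, then $Q_T$ has fewer than $N$ columns, each of norm at most $c$. So any error bound for such differentially private workloads holds, up to a constant, under *every* metric. This is the substitution of $c$ for $\Delta/\epsilon$ that [14] carries out mechanism by mechanism.

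## 4 Discussion

**Rank does not explain the result.** A fine net of the unit sphere in $\mathbb R^k$ has $\lambda=\Theta(k^2)$. By Fact 1(b), any $O(k)$ of its vectors have $\lambda=O(k)$. For general constraints, therefore, no basis need be as hard as the whole family. Theorem 2 depends on the vectors being differences along the edges of a graph.

**Some bound on the budgets is necessary.** Take $Q=I$ and the uniform metric with $\epsilon\to\infty$. Geometric noise within each pair protects a matching with error $O(Ne^{-\epsilon})$.

Now protect all pairs with error at most $1/8$. The additive noise constructed in Appendix A.1 has mass at least $1/2$ in the ball of radius $1/2$. It therefore has mass at least $e^{-\epsilon}/2$ in each of the $N(N-1)$ disjoint translates of this ball by $\mathbf 1_u-\mathbf 1_v$. The error is $\Omega(N^2e^{-\epsilon})$.

This gap comes from integrality. Suppose that histograms are real, and that moving mass $t$ costs $t\,d_{\mathcal X}(u,v)$. Restricting to a fine grid then makes Proposition 1, and hence Theorem 1, valid for every metric.

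**Limitations.** The error is a supremum over databases of all sizes, and we do not prove the comparison for a fixed small size. We have not optimized $C$, which is very large. We also give no efficient algorithm for finding the matching.

## 5 Related Work

The closest work is that of Haney, Machanavajjhala and Ding [9]. They prove that Blowfish privacy for a *tree* policy is equivalent to differential privacy for a transformed workload. For general graphs they treat matrix mechanisms, using one column per edge, or pass to a spanning tree and pay its stretch. They also explain why random tree embeddings do not remove this loss.

Bordenabe, Chatzikokolakis and Palamidessi [4] use spanners to reduce the number of $d_{\mathcal X}$-privacy constraints. The greedy $O(\log N)$-spanner [1] is a union of $O(1)$ forests, which gives Theorem 2 with a factor $O(\log^2N)$. We know of no earlier constant-factor comparison for forests, and of no earlier comparison for matchings. Protecting one bit per record is the setting of label privacy with binary labels.

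The optimal error of differentially private linear queries is approximated within polylogarithmic factors in [10, 3, 16]. The spectral lower bound of [16] is witnessed by a linearly independent set of columns, again up to such factors. The reduction to additive noise in Appendix A.1 follows the idea of [3]. Linear queries under metric privacy are studied in the local model in [20], and at user level in [13].

Several of our tools are borrowed. That a solution for a random sample satisfies most other constraints is Clarkson's principle [7]. Controlling such generalization by mutual information is as in [21]. The sampled centres and the clustering across scales follow spanner constructions [2, 15]. The last step of Appendix A.1 is a Gaussian integration by parts of the kind used in Malliavin calculus.

## 6 Conclusion

When a metric is generated by budgets at most 1, the mean squared error of $d_{\mathcal X}$-private linear queries is determined, up to a constant, by at most $N/2$ disjoint pairs. It remains open whether this holds for the expected $\ell_\infty$-error, and whether the pairs can be found efficiently.

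## A Proofs

We first record a point of regularity. The square root $g$ of a smooth compactly supported density is Lipschitz. We will multiply such roots by bounded functions $h$ that are locally Lipschitz on $\{g>0\}$ and satisfy $\int g^2|\nabla h|^2<\infty$. The products lie in $H^1$, as limits of $(g-\eta)_+h$. This justifies our uses of Fact 2.

### A.1 Error and Eigenvalue

*Proof of Proposition 1.* The component of $Qx$ orthogonal to all the $a_e$ is equal on neighbouring databases and can be released exactly. Removing it does not change $\lambda$. So assume that $P=P((a_e)_{e\in G})$ is bounded, and write $\lambda=\lambda(G)$.

**Upper bound.** Let $\phi$ be the positive first eigenfunction of $P$. It is even and log-concave. For $\eta>0$ put
$$V(y)=-\log\phi(y)+\tfrac\eta2|y|^2,\qquad U(z)=\sup_{y\in\operatorname{int}P}\big(\langle z,y\rangle-2V(y)\big).$$
The function $V$ is smooth and strongly convex, and tends to infinity at the boundary. Hence $\nabla U=(2\nabla V)^{-1}$ takes values in $P$, and $|U(z+q_u-q_v)-U(z)|\le d_e$ for every edge $e=\{u,v\}$. Adding noise $Z$ with density proportional to $e^{-U}$ is therefore $G$-private.

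Since $U$ is even and grows linearly, $Z$ is centred and has finite variance. The Brascamp–Lieb variance inequality [5] gives $\operatorname{Cov}Z\preceq\mathbb E(\nabla^2U(Z))^{-1}$. Put $Y=\nabla U(Z)$, so that $\nabla V(Y)=Z/2$. The eigenvalue equation reads $\Delta V=\lambda+\eta k+|\nabla V-\eta y|^2$. Thus
$$\mathbb E|Z|^2\le2\,\mathbb E\Delta V(Y)=2\lambda+2\eta k+\tfrac12\mathbb E|Z-2\eta Y|^2 .$$
As $Y$ is bounded, $\mathbb E|Z|^2\le4\lambda+o(1)$ when $\eta\to0$.

**Lower bound, step 1: additive noise.** Let $\mathcal M$ be $G$-private with error $\alpha$. Average the laws of $\mathcal M(x)-Qx$ over $x\in\{0,\dots,n\}^N$. These averages are tight, so a subsequence converges weakly to a law $\nu$ with second moment at most $\alpha$.

Shifting the box by $\mathbf 1_u$ changes the average by $O(1/n)$ in total variation. So the privacy inequalities, tested on bounded continuous nonnegative functions, pass to the limit. For each edge, $\nu$ and its translate by $b=q_u-q_v$ are within a factor $\exp(d_e)$ of each other.

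**Step 2: a bounded score.** Let $\Sigma=\operatorname{Cov}\nu+\eta I$. Apply $\Sigma^{-1/2}$ to the noise and to the workload. Now $\operatorname{Cov}\nu\preceq I$, and the polytope is $P'=\Sigma^{1/2}P$.

Let $Z\sim\nu$, and let $h$ be the density of the translate by $b$ with respect to $\nu$. Since $h$ has mean 1 and $|\log h|\le d_e\le2$, its variance is at most $2\cosh d_e-2\le2d_e^2$. Applying Cauchy–Schwarz to $|b|^2=\mathbb E[(h(Z)-1)\langle b,Z\rangle]$ gives $|b|^2\le2d_e^2$.

Let $g,g'\sim N(0,I/2)$ be independent, and let $e^{-U}$ now denote the density of $X=Z+g+g'$. Then $\nabla^2U\preceq I$ and $|U(z\pm b)-U(z)|\le d_e$. By Taylor's theorem,
$$|\langle\nabla U,b\rangle|\le d_e+|b|^2/2\le3d_e .$$
So $\nabla U\in3P'$. By the Cramér–Rao inequality, $J=\mathbb E[\nabla U(X)\nabla U(X)^\top]\succeq I/2$.

Define $\Phi(z)=\mathbb E\nabla U(z+g')\in3P'$ and $K=\nabla\Phi(Z+g)$. This matrix is symmetric, and Gaussian integration by parts gives $Kv=2\,\mathbb E_{g'}[g'\langle\nabla U(X),v\rangle]$. Since $\mathbb E[g'\mid X]=\frac12\nabla U(X)$, we have $\mathbb EK=J$. Bessel's inequality gives $\mathbb E|Kv|^2\le2v^\top Jv$. Therefore
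$$\mathbb E|v-\tfrac12Kv|^2\le|v|^2-\tfrac12v^\top Jv\le\tfrac34|v|^2.\tag{1}$$

**Step 3: a density of low energy.** Take independent copies $(Z_j,g_j,K_j)$. Independently, take $\zeta$ with a smooth density supported in $P'$, and let $s$ be its score. With $\rho=0.9$, put
$$\xi=\sum_{j=0}^{n-1}\rho^j\Phi(Z_j+g_j)+\rho^n\zeta\in30P'.$$
Let $v_0=v$ and $v_{j+1}=v_j-\frac12K_jv_j$. Then $v=\sum_{j<n}\frac12K_jv_j+v_n$, and $v_j$ depends only on the copies before $j$. For smooth $\varphi$, integration by parts in each $g_j$ and in $\zeta$ gives
$$\mathbb E\,\partial_v\varphi(\xi)=\mathbb E\Big[\varphi(\xi)\Big(\sum_{j<n}\rho^{-j}\langle g_j,v_j\rangle-\rho^{-n}\langle s,v_n\rangle\Big)\Big].$$
The terms in parentheses are orthogonal. By (1), their total second moment is at most
$$\Big(\tfrac12\sum_{j\ge0}(25/27)^j+o(1)\Big)|v|^2\le7|v|^2$$
for large $n$. So $\xi$ has Fisher matrix at most $7I$, and $\Sigma^{-1/2}\xi\in30P$ has Fisher matrix at most $7\Sigma$. By Fact 2(a),
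$$\lambda\le900\cdot\tfrac74\operatorname{tr}\Sigma\le1575(\alpha+\eta k).$$
Let $\eta\to0$. ∎

### A.2 Weights and Tests

*Proof of Lemma 1.* Assume $\lambda(A)>0$, as otherwise any $w$ works. For positive vectors $s$, let $f(s)=\lambda((a_e/s_e)_e)$. The polytope for a convex combination of thresholds contains the corresponding Minkowski combination of polytopes. So $f$ is convex by Fact 1(c).

The function $f$ is also nonincreasing and homogeneous of degree $-2$. Hence any subgradient at the all-ones vector has the form $-2\lambda(A)w$, with $w$ a probability vector.

Take $s_e=1/2$ on $S$ and $s_e=1$ elsewhere. Convexity and Fact 1(a,b) give
$$\lambda(A)(1+w(S))\le f(s)\le\lambda(A)+4\lambda((a_e)_{e\in S}).\qquad∎$$

*Proof of Lemma 2.* For each value of $B$, choose $g_B\in C_c^\infty(\operatorname{int}P(A_B))$ with $\int g_B^2=1$ and $\int|\nabla g_B|^2\le\Lambda$. Given $B$, let $\zeta$ have density $g_B^2$. Its Fisher matrix $J$ given $B$ is positive definite, and $\operatorname{tr}J\le4\Lambda$.

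Let $O$ be $\zeta$ plus independent $N(0,J^{-1})$ noise. Draw $\zeta'$ independently from the law of $\zeta$ given $(B,O)$, and set $\xi=(\zeta-\zeta')/2$. By symmetry and convexity, $\xi\in P(A_B)$. Given $B$, the pair $(\zeta,\zeta')$ has a smooth compactly supported density, and so does $\xi$. Moreover,
$$\operatorname{Cov}\xi=\tfrac12\mathbb E\operatorname{Cov}(\zeta\mid B,O)\preceq\tfrac12J^{-1}.$$

The score of $\zeta$ given $(B,O)$ is its score given $B$ plus $J(O-\zeta)$. Its second moment is $2J$. The score of $\xi$ given $(B,O,\zeta+\zeta')$ is the difference of two such scores, which are centred and independent given $(B,O)$. By Fact 2(b), the Fisher matrix of $\xi$ given $B$ is at most $4J$. Thus $\mathcal E(\xi\mid B)\le4\Lambda$.

Let $m=\dim F$. The vector $\Pi_F\xi$ carries the same information as the projection $X$ of $J^{1/2}\xi$ onto $J^{-1/2}F$. This $X$ has covariance at most $I/2$, and its Fisher matrix given $B$ is at most $4I$.

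The covariance bound gives $h(X)\le\frac m2\log(\pi e)$ for the differential entropy. Stam's inequality [19, 8] says that an $m$-dimensional density whose Fisher matrix has trace $t$ has entropy at least $\frac m2\log(2\pi em/t)$. With Jensen's inequality, this gives $h(X\mid B)\ge\frac m2\log(\pi e/2)$. Hence $I(B;X)\le\frac m2\log2\le m$. ∎

*Proof of Lemma 3.* Let $F_i$ be the span of the $b_e$ with $e\in E_1\cup\dots\cup E_i$, and let $\xi_i=\Pi_{F_i}\xi$. For $e\in E_i$ put
$$\chi_e=\mathbb P[Y_i=e\mid\xi_i,Y_{<i}]/p_e .$$
Let $\psi_e=1$ on $D_e$, and $\psi_e=(1-\sqrt{\chi_e})_+$ otherwise. If $D_e$ fails and $|\langle b_e,\xi\rangle|=|\langle b_e,\xi_i\rangle|>1$, then $\chi_e=0$. So $\psi_e$ is a test.

By Fact 2(c) and then Fact 2(b),
$$\sum_{e\in E_i}p_ec_e\le\mathcal E(\xi_i\mid Y_{\le i})-\mathcal E(\xi_i\mid Y_{<i})\le\mathcal E(\xi_i\mid Y_{\le i})-\mathcal E(\xi_{i-1}\mid Y_{\le i-1}),$$
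where the last term is 0 for $i=1$. The sum over $i$ telescopes to at most $\mathcal E(\xi\mid B)\le4\Lambda$.

For distributions $p,p'$ we have $\sum(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p'\|p)$. Hence
$$\sum_{e\in E_i}p_e(\delta_e-\mathbb P[D_e])\le\sum_{e\in E_i}p_e\,\mathbb E(1-\sqrt{\chi_e})^2\le I(Y_i;\xi_i\mid Y_{<i}).$$
For $i\le l$, the vector $\xi_i$ is a function of $\xi_l$. By the chain rule, the sum over $i\le l$ is at most $I(Y_{\le l};\xi_l)\le\dim F_l$. Apply this to the prefix $\{i:\sigma_i\ge s\}$ and integrate over $s$. ∎

*Proof of Lemma 4.* Take independent copies $(B^t,\xi^t)$ for $t\in[r]$. Let $z_t=\xi^t-\xi^1$, and let $W$ consist of all the $B^t$ and $z_t$. The score of $\xi^1$ given $W$ is the sum of the $r$ independent centred scores. So $\mathcal E(\xi^1\mid W)\le4r\Lambda$.

Put $\Psi_e=\prod_t\psi_e(\xi^1+z_t,B^t)$, regarded as a function of $\xi^1$ and $W$. Independence gives
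$$\mathbb E\Psi_e^2=\delta_e^r,\qquad\mathbb E|\nabla\Psi_e|^2\le r^2c_e\delta_e^{r-1}.$$
Draw conditionally independent bits $\beta_e$, equal to 1 with probability $\sin^2(\pi\Psi_e/2)$. By Fact 2(c),
$$\mathcal E(\xi^1\mid W,\beta)\le4r\Lambda+\frac{\pi^2}4r^2\sum_ec_e\delta_e^{r-1}.$$

Let $S$ consist of those $e$ for which $\beta_e=0$ and $|\langle b_e,z_t\rangle|\le2$ for all $t$. It is determined by $(W,\beta)$. If $e\in S$ then $\Psi_e<1$, so $|\langle b_e,\xi^t\rangle|\le1$ for some $t$, and therefore $|\langle b_e,\xi^1\rangle|\le3$. Fact 2(a) gives $\mathbb E\lambda((b_e)_{e\in S})\le9\,\mathcal E(\xi^1\mid W,\beta)$, which is the claimed bound.

Finally, $e\notin S$ requires either $\beta_e=1$, or $|\langle b_e,\xi^t\rangle|>1$ for some $t$. This has probability at most $\frac{\pi^2}4\delta_e^r+r\delta_e\le(r+3)\delta_e$. ∎

### A.3 Forests

*Proof of Lemma 5.* Start with $H$ empty. Call its components *clusters*, and give each cluster the largest priority of its vertices.

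In round $t=0,1,\dots$, let $\ell_t=16^t\min_ed_e$. Each cluster considers the clusters joined to it by an edge of budget at most $\ell_t$. If the best of these has strictly larger priority, the cluster points to it along such an edge. The pointers form rooted trees on the clusters.

Choose a uniformly random residue modulo 4. Discard the pointers that leave clusters whose depth has this residue, and add the other pointer edges to $H$. The graph $H$ remains a forest.

A path in a new cluster crosses at most seven old clusters and six new edges. Since $7\cdot11/16+6\le11$, induction shows that clusters have $H$-diameter at most $11\ell_t$ after round $t$.

Given $e$, take $t$ with $d_e\le\ell_t<16d_e$. With probability at least $1/2$, neither endpoint's cluster loses a pointer in round $t$. In that case, each endpoint $u$ then lies in a cluster of priority at least $\kappa(u,e)$ and diameter at most $176d_e$. ∎

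*Proof of Theorem 2.* Let $\tau$ be the maximum of $\lambda(T)$ over forests $T\subseteq G$. We may assume $\tau>0$. A subgraph that can be oriented with out-degrees at most $m$ is a union of $2m$ forests, so it has $\lambda\le2m\tau$.

**Levels.** Take $w$ from Lemma 1, and from now on ignore edges of weight zero. Let $\omega_u=\sum_{e\ni u}w_e$, so that $\sum_u\omega_u=2$. The *owner* of $e$ is its endpoint of smaller $\omega$, with ties broken arbitrarily.

Let $\sigma_e$ be the owner's value of $\omega$, and let $p_e=w_e/\sigma_e$. The $p_e$ of each owner sum to at most 1. The *level* of $e$ is the integer $j\ge0$ with $2^{-j-1}<p_e\le2^{-j}$.

Each vertex owns fewer than $2^{100}$ edges of level below 100. If these edges have total weight at least $1/2$, Lemma 1 finishes the proof. Assume otherwise.

**Priorities.** Let $\kappa_u=\omega_u/\sqrt{\theta_u}$, with the $\theta_u$ independent and uniform on $(0,1)$. Then $\mathbb E\sum_u\kappa_u=4$. A level-$j$ edge $e$ *fails at* its endpoint $u$ if $\kappa(u,e)<2^{j/4}\sigma_e$.

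Fix $u$, $j$, and $\sigma\in\{\omega_u/2,\omega_u/4,\dots\}$. List the level-$j$ edges at $u$ with $\sigma<\sigma_e\le2\sigma$ in order of increasing budget. Their other endpoints are distinct and have $\omega>\sigma$. Independently, each has priority at least $2^{j/4+1}\sigma$ with probability at least $2^{-j/2-2}$.

So the $i$th edge fails at $u$ with probability at most $(1-2^{-j/2-2})^i$. The expected number of failures in the list is at most $2^{j/2+2}$, and each listed edge has weight at most $2^{1-j}\sigma$. Summing over $\sigma$ and $u$, the failing level-$j$ edges have expected weight at most $16\cdot2^{-j/2}$.

By Markov's inequality we can fix priorities with $\sum_u\kappa_u\le12$ for which the failing edges of level at least 100 have weight at most $1/6$. The other edges of these levels have weight at least $1/3$. By Lemma 5 we can then fix a forest $H$, and a set $E'$ of these edges with $w(E')\ge1/6$, for which the conclusion of that lemma holds.

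For $e=\{u,v\}\in E'$ of level $j$, choose vertices $u',v'$ of priority at least $2^{j/4}\sigma_e$ within $H$-distance $176d_e$ of $u,v$ respectively. Put $b_e=(q_{u'}-q_{v'})/(353d_e)$. Writing $A_H=(a_f)_{f\in H}$, we have
$$b_e\in\operatorname{aco}(A_H\cup\{a_e\}),\qquad a_e\in705\operatorname{aco}(A_H\cup\{b_e\}).\tag{2}$$

**The pool.** Each vertex independently picks at most one of the edges of $E'$ that it owns, taking $e$ with probability $p_e$. Let $B$ record the picks. Let $A_B$ consist of $A_H$ and the vectors $a_e$ of the picked edges. Then $\lambda(A_B)\le3\tau$. Take $\Lambda=4\tau$, and one vector $\xi$ from Lemma 2 for all levels.

Apply Lemma 3 separately to each level $j$. Order the owners by decreasing $\omega_u$, and use these values as the weights $\sigma_i$. Let $Y_u$ be the pick of $u$ if it has level $j$, and $\bot$ otherwise. The events $D_e$ are empty, and the hypothesis holds by (2).

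The level-$j$ vectors $b_e$ with $\sigma_e\ge s$ lie in the span of $\{q_y:\kappa_y\ge2^{j/4}s\}$. So the level-$j$ part $E'_j$ of $E'$ satisfies
$$\sum_{e\in E'_j}w_e\delta_e\le2^{-j/4}\sum_y\kappa_y\le12\cdot2^{-j/4},\qquad\sum_{e\in E'_j}c_e\le2^{j+3}\Lambda .$$

**Certification.** Let $\mathcal T$ contain, for each $j$, those $e\in E'_j$ with $\delta_e\le2^{-j/8}$. Then
$$w(\mathcal T)\ge\tfrac16-12\sum_{j\ge100}2^{-j/8}\ge\tfrac1{12},\qquad\sum_{e\in\mathcal T}c_e\delta_e^{16}\le\sum_{j\ge100}2^{3-j}\Lambda\le\Lambda .$$
Lemma 4 with $r=17$ gives a random set $S$ that contains each $e\in\mathcal T$ with probability at least $1/2$, and has $\mathbb E\lambda((b_e)_{e\in S})\le C\tau$. In particular $\mathbb Ew(S)\ge1/24$. By Lemma 1 and (2),
$$\lambda(G)\le96\,\mathbb E\lambda((a_e)_{e\in S})\le96\cdot705^2(1+C)\tau .$$
The statement about errors follows from Proposition 1. ∎

### A.4 Matchings

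We first treat stars with a single length scale.

**Lemma 6.** Let $\mathcal L$ be a family of disjoint subsets of $[N]$, each with a point $z_L\in L$ and a scale $\ell_L>0$. For $u,v\in L$, put $b_{uv}=(q_u-q_v)/\ell_L$. Let $\mu$ be the maximum of $\lambda((b_{uv})_{\{u,v\}\in M})$ over matchings $M$ whose pairs lie inside members of $\mathcal L$. Then
$$\lambda\big((b_{uz_L})_{u\in L\in\mathcal L}\big)\le C\mu .$$

*Proof.* Assume $\mu>0$. A graph of maximum degree $\Delta$ inside the sets is a union of $2\Delta$ matchings, so its vectors have $\lambda\le2\Delta\mu$. Loops give zero vectors and are ignored. Let $w_u$ be the weight that Lemma 1 assigns to $b_{uz_L}$.

**Blocks.** Sort each $L$ by decreasing weight. Cut off consecutive blocks of sizes $1,2,4,\dots$ for as long as possible. The leftover points are no more numerous and no heavier than those in blocks. So the blocks have total weight at least $1/2$.

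Let $V_0$ be the set of points in blocks of size 1. From now on, "block" means a larger block, and $V$ is the union of these. For $u\in V$, let $Z_u$ be its block, and let $\omega_u$ be the largest weight in $Z_u$. Comparing each block with its predecessor gives $\sum_{u\in V}\omega_u\le2$.

**The pool.** Let $R=128$. Each $u\in V$ makes independent uniform picks $Y_{u,1},\dots,Y_{u,R}\in Z_u$. Order all picks by decreasing $\omega_u$. The outcome $e=(u,t,v)$ means that $Y_{u,t}=v$, and its vector is $b_{uv}$.

Let $D_e$ be the event that at least $R^2$ earlier picks equal $v$. The point $v$ is picked $R$ times in expectation, so $\mathbb P[D_e]\le1/R$.

The pool consists of the vectors of the realized outcomes $e$ for which $D_e$ fails. It has maximum degree at most $R+R^2$, so we may take $\Lambda=4R^2\mu$. The vectors with $\omega_u\ge s$ span at most $|\{u\in V:\omega_u\ge s\}|$ dimensions. Lemma 3 therefore gives
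$$\sum_{u,t}\frac{\omega_u}{|Z_u|}\sum_{v\in Z_u}\delta_{(u,t,v)}\le2+2=4,\qquad\sum_{u,t}\frac1{|Z_u|}\sum_{v\in Z_u}c_{(u,t,v)}\le4\Lambda .$$

**Certifying a star in each block.** Choose $t\in[R]$ uniformly, and choose a uniformly random *hub* in each block. Write $h(u)$ for the hub of $Z_u$. Conditionally on these choices, apply Lemma 4 with $r=1$ to the tests $(u,t,h(u))$, $u\in V$. Averaging gives a random set $S\subseteq V$ with
$$\mathbb E\sum_{u\in V\setminus S}\omega_u\le\frac{16}R=\frac18,\qquad\mathbb E\lambda((b_{u\,h(u)})_{u\in S})\le37\Lambda .$$

Call a block *good* if at least half of it lies in $S$, and let $S'$ be the part of $S$ in good blocks. Since $\omega$ is constant on blocks, $w(V\setminus S')\le2\sum_{u\in V\setminus S}\omega_u$. Hence $\mathbb Ew(V_0\cup S')\ge1/4$.

**Joining the stars.** In each $L$, join $z_L$ to the point of $V_0\cap L$. If $L$ has a good block, let $Z^*$ be its largest one, of size $2^i$. It contains at least $2^{i-1}\ge i$ points of $S$, and $L$ has at most $i-1$ other good blocks. Join $z_L$ and the hubs of those other blocks to distinct points of $S\cap Z^*$.

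The added graph has maximum degree at most 3. Together with the pairs $\{u,h(u)\}$ for $u\in S$, it connects every point of $V_0\cup S'$ to its $z_L$ in at most five steps. By Fact 1, the vectors $b_{uz_L}$ of these points have expected $\lambda$ at most $25(6\mu+37\Lambda)$. By Lemma 1, the whole family has $\lambda\le400(6\mu+37\Lambda)$. ∎

*Proof of Theorem 3.* Let $\mu^*$ be the maximum of $\lambda(M)$ over the matchings allowed in the statement. Take the forest from Theorem 2. Root its components and split its edges by the parity of their depth. This gives two families of vertex-disjoint stars, and it suffices to show that each has $\lambda\le C\mu^*$.

In a star with centre $s$, let $L_t$ be the set of leaves whose edge has budget in $(2^{t-1},2^t]$. For each nonempty $L_t$, set $\ell_{L_t}=2^{t+1}$ and choose $z_t\in L_t$. Two points of $L_t$ are at most two edges apart, and their distance is at most $\ell_{L_t}$. So Lemma 6 applies to all these sets from all the stars at once, with $\mu\le\mu^*$.

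In each star, form a path that starts at $s$ and visits the points $z_t$ in order of increasing $t$. Weight its edges by $d_{\mathcal X}$. Together these paths form two allowed matchings. The step arriving at $z_t$ has length at most $2^{t+1}$, so the path from $s$ to $z_t$ has length at most $2^{t+2}$.

For $u\in L_t$ and $e=\{u,s\}$, write $q_u-q_s=(q_u-q_{z_t})+(q_{z_t}-q_s)$. Since $d_e>2^{t-1}$, the vector $a_e$ lies in 12 times the absolute convex hull of $b_{uz_t}$ and the path vectors. By Fact 1, the family of stars has $\lambda\le144(C+2)\mu^*$. ∎
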